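# Connectome Smoothing with Arbitrary Structural Zeros and Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

In a population of brain networks, some pairs of regions are joined in every subject and others in none. The sample mean is exact on these structural pairs, while low-rank smoothing is not. We ask whether the gain from smoothing can be kept on the remaining pairs, whatever their pattern.

We observe $M$ independent-edge graphs on $N$ vertices whose mean agrees with a rank-$d$ matrix on the non-structural pairs. The pattern is arbitrary and may depend on that matrix. Fix $\varepsilon>0$, and suppose that $d$, $1/\delta$, $\log M$ and the logarithm of a bound on the matrix entries are at most polylogarithmic in $N$. Given the pattern, our estimator is exact on structural pairs. With high probability, on all but a fraction $\delta$ of the other pairs $ij$, its squared error is at most
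$$N^{\varepsilon+o(1)}\,\frac{1/\Delta_i+1/\Delta_j}{M},$$
where $\Delta_i$ counts the non-structural pairs at vertex $i$. For every pattern and small $\delta$, this is optimal up to the factor $N^{\varepsilon+o(1)}$. The running time is $\exp\{(\log N)^{O(\log\log N)}\}$, whereas exhaustive least squares is exponential in $N$.

An unknown pattern costs additional exceptional pairs, namely those on which half of the sample happens to agree. The method also gives nearly the fast rate, on most entries, for noisy matrix completion under any sampling distribution. It does not identify the exceptional pairs, and it is not polynomial-time.

## 1 Introduction

The mean of a population of connectomes has about $N^2/2$ entries and must often be estimated from few subjects. Tang et al. [1] showed that a low-rank approximation of the sample mean can reduce the error greatly. In a stochastic blockmodel with full-rank positive semidefinite block matrix, its entry-wise efficiency relative to the sample mean is approximately $1/N_i+1/N_j$, where $N_i$ is the size of the block of vertex $i$. This ratio does not depend on the number of graphs.

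Their data also showed an obstacle. About 13% of the vertex pairs were adjacent in all 454 scans. The sample mean makes no error on such pairs, and smoothing introduces one. They suggested that an estimator which accounts for structural ones and zeros might combine the advantages of the two methods.

Setting the structural pairs aside leaves a low-rank matrix observed with noise on an irregular pattern. It is not reasonable to treat this pattern as random. If probabilities saturate at 0 and 1, for example, the pattern is selected by the very matrix we want to estimate. The question is therefore whether a low-rank matrix can be denoised at the parametric rate on *every* pattern.

Without a limit on computation, it can. With $n$ observed entries and noise of constant size, least squares over bounded rank-$d$ matrices has average squared error $dN/n$, up to logarithms. This is the *fast rate*. Exhaustive search takes time exponential in $N$. Splitting the matrix into blocks, at a loss of $N^\varepsilon$ in accuracy, only reduces the exponent to about $N^{1-\varepsilon}$.

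Max-norm methods run in polynomial time under any sampling distribution, but their guarantee at constant noise is the *slow rate* $\sqrt{dN/n}$ [2, 3]. Partial matrix completion [4] builds on these guarantees. Other results require the pattern to contain a random sample [5] or to satisfy a spectral condition [6]. Chen, Xi and Yu [7] obtain entry-specific bounds on arbitrary patterns, for additive and rank-one matrices. Kelner et al. [8] remove all assumptions on the matrix except its rank, by recovering most rows and columns from uniformly sampled entries. For worst-case patterns, finding a single low-rank completion is conditionally hard [9].

We show that nearly the fast rate can be attained on most entries of every pattern, for rank up to any power of $\log N$, in time only slightly above quasi-polynomial. No incoherence, eigengap, condition number or expansion is assumed. To our knowledge, no published algorithm with running time $\exp(N^{o(1)})$ achieves this for general fixed rank. The resulting formula has the same form as that of [1], with block sizes replaced by degrees in the pattern.

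Several ingredients are borrowed. Decomposing a graph into pieces with few large eigenvalues, and then searching their leading eigenspaces, comes from algorithms for unique games [10, 11]; see [12] for other constraint problems. We also use the density increment of Erdős and Simonovits [13], filtering from robust statistics [14], maximum-volume bases [15], a comparison of cut and operator norms in the spirit of [16], and selection by pairwise tests [17]. The main new step is a pair of cuts that shrink the set of possible latent positions at each vertex. They make progress even when the regression at a vertex is singular and each observation is far noisier than the current error.

## 2 Statistical Connectome Models

### 2.1 Independent Edge Model

Let $A^{(1)},\dots,A^{(M)}$ be independent adjacency matrices of undirected loopless graphs on the same $N\ge16$ vertices. In each graph, the pair $ij$ is an edge with probability $P_{ij}$, independently of other pairs. The matrix $P$ is the mean graph.

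### 2.2 Low Rank up to Structural Entries

A pair is *structural* if $P_{ij}\in\{0,1\}$. The other pairs form the *pattern* $\Omega$, which we regard as a graph with degrees $\Delta_i$.

**Definition 2.1.** Let $R\ge1$. The mean graph is *$(d,R)$-low-rank up to structural entries* if it agrees on $\Omega$ with a symmetric matrix $L$ of rank at most $d$ with entries in $[-R,R]$.

One example is a random dot product graph in which any set of probabilities has been overwritten by zeros and ones. Another is the saturated model $P_{ij}=\min\{\max\{L_{ij},0\},1\}$. There, $\Omega$ consists of the pairs with $0<L_{ij}<1$, so $L$ may be much smaller on the pattern than off it.

### 2.3 Observations on a Pattern

The proofs use a slightly more general model.

**Definition 2.2.** In the *pattern model*, $\Omega$ is a nonempty loopless multigraph on $N\ge16$ vertices, with $|\Omega|$ edges and degrees $\Delta_i$. The observations $Y_e$, $e\in\Omega$, are independent with means $P_e$. For some $0<\sigma\le1$,
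$$\mathbb E\exp\{t(Y_e-P_e)\}\le \exp(t^2\sigma^2/2)\qquad\text{for all real }t.$$
There is a symmetric matrix $L$ of rank at most $d$, with entries in $[-R,R]$, such that $|P_e-L_{ij}|\le\mu$ whenever $e$ joins $i$ and $j$.

We write $e=ij$ to indicate the endpoints of $e$.

## 3 Estimators

### 3.1 Element-wise Sample Mean and Low-Rank Estimator

The sample mean $\bar A$ has entry-wise variance $P_{ij}(1-P_{ij})/M$. It is exact on structural pairs but shares no information between the others. The estimator $\hat P$ of [1] truncates the eigendecomposition of $\bar A$, after adjusting the diagonal, and clips the result to $[0,1]$. Under Definition 2.1 the matrix $P$ can have full rank, so the low-rank theory for $\hat P$ does not apply.

### 3.2 Pattern-Adapted Estimator $\check P$

Our estimator equals $\bar A$ off the pattern and uses Algorithm 1 on it. Appendix A specifies each step.

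> **Algorithm 1.** Computing $\check P$ on a pattern.
>
> **Input:** $\Omega$, $(Y_e)$ and the parameters $d,R,\mu,\sigma,\delta,\varepsilon$.
>
> 1. Partition the edges of $\Omega$ into pieces whose adjacency matrices have few large eigenvalues. Treat each piece separately.
> 2. Give each vertex a fine grid of candidate latent positions.
> 3. Form a matrix of normalized residuals. Temporarily remove vertices until it too has few large singular values.
> 4. Search a net of its leading singular subspace. Each net point gives one way to cut the candidate sets.
> 5. Repeat Steps 3 and 4 to a prescribed depth, producing a tree of fits.
> 6. Select one fit by pairwise comparisons with the data.

A vertex may receive different latent positions in different pieces. The algorithm therefore never has to find a low-rank completion of the whole pattern.

## 4 Theoretical Results

Running times count arithmetic operations, with an eigendecomposition charged polynomial time. Throughout, $\varepsilon\in(0,1)$ is fixed, $\delta\in(0,1/2)$, and $C$ denotes a constant depending only on $\varepsilon$. Proofs are in Appendix B.

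### 4.1 Arbitrary Patterns

**Theorem 4.1.** *In the pattern model, put $b=(d/\delta)\log(NR|\Omega|/\sigma)$. There is a deterministic algorithm, with the inputs of Algorithm 1 and running time $\exp(b^{C\log\log N})$, whose output has the following property. With probability at least $1-\delta/N$, all but at most $\delta|\Omega|$ edges $e=ij$ satisfy*
$$
(\check P_e-P_e)^2\le b^C\left[\mu^2+N^\varepsilon\sigma^2\left(\frac1{\Delta_i}+\frac1{\Delta_j}\right)\right].
$$

The pattern and the matrix may be chosen together, in any way, before the noise is drawn. When $b$ is polylogarithmic in $N$, the running time is $\exp\{(\log N)^{O(\log\log N)}\}$. This allows the rank to grow and the exceptional fraction to vanish.

### 4.2 Mean Graphs

**Theorem 4.2.** *In the independent edge model, suppose that $P$ is $(d,R)$-low-rank up to structural entries, with $d$ and $R$ known. Put $b=(d/\delta)\log(NMR)$, and consider the bound*
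$$
(\check P_{ij}-P_{ij})^2\le b^CN^\varepsilon\,\frac{1/\Delta_i+1/\Delta_j}{M}.\tag{1}
$$
*In each case below there is an estimator, computable in time $\exp(b^{C\log\log N})$, which is exact on every structural pair.*

*(a) If $\Omega$ is known and $M\ge1$, then with probability at least $1-\delta/N$, (1) fails on at most $\delta|\Omega|$ pairs of $\Omega$.*

*(b) If $\Omega$ is unknown and $M\ge4$, then the expected number of pairs of $\Omega$ on which (1) fails is at most*
$$
\delta|\Omega|+\sum_{ij\in\Omega}\left\{P_{ij}^{\lfloor M/2\rfloor}+(1-P_{ij})^{\lfloor M/2\rfloor}\right\}.
$$

Suppose that the non-structural probabilities are bounded away from 0 and 1. The ratio of (1) to the variance of $\bar A_{ij}$ is then of order $b^CN^\varepsilon(1/\Delta_i+1/\Delta_j)$, which depends on $M$ only through $\log M$. The extra fraction of exceptional pairs in (b) is exponentially small in $M$.

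The squared errors of all pairs satisfying (1) sum to at most $b^CN^{1+\varepsilon}/M$. The other pairs can be protected by projecting each estimate onto the interval $\bar A_{ij}\pm\sqrt{2\log N/M}$. By Hoeffding's inequality, all these intervals contain their targets with probability at least $1-N^{-2}$.

The dependence on the degrees and on $M$ cannot be improved for any pattern.

**Proposition 4.3.** *Fix a nonempty pattern $\Omega$, the structural values off it, and any estimator $\tilde P$. There is a mean graph with this pattern and these values, $(1,1)$-low-rank up to structural entries, for which the expected number of pairs $ij\in\Omega$ with*
$$
(\tilde P_{ij}-P_{ij})^2\ge 10^{-3}\,\frac{1/\Delta_i+1/\Delta_j}{M}
$$
*is at least $|\Omega|/3$.*

### 4.3 Generalizations

The term $\mu$ in Theorem 4.1 admits models of full rank. Suppose that $P_{ij}=f(t_i,t_j)$ on $\Omega$, where $t_i\in[0,1]^p$ and $f$ is a fixed symmetric function, real-analytic near $[0,1]^{2p}$. Polynomial approximation gives $\mu\le1/(NM)$ with $d=O(\log^p(NM))$. Hence (1) holds on most pairs of any known pattern in these models as well.

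Theorem 4.1 also gives predictions for unobserved entries.

**Proposition 4.4.** *Let $L$ be symmetric, with rank at most $d$ and entries in $[0,1]$. Let $\pi$ be any distribution on pairs of distinct vertices. We observe $n$ independent examples, each consisting of a pair $e\sim\pi$ and a label in $[0,1]$ with conditional mean $L_e$. Put $b=(d/\delta)\log(Nn)$. There is a randomized predictor, which does not know $\pi$ and takes time $\exp(b^{C\log\log N})$ per prediction, such that*
$$
\Pr\left\{(\check L_e-L_e)^2>b^C\,\frac{N^{1+\varepsilon}}n\right\}\le\delta .
$$
*The probability is over the examples, the randomization and a fresh pair $e\sim\pi$.*

Rectangular matrices reduce to this case by symmetrization, which doubles the rank. For fixed $d$ and $\delta$, squared error $\gamma$ thus requires $N^{1+\varepsilon}/\gamma$ examples, up to logarithms. The max-norm guarantees require order $N/\gamma^2$, although they control the mean squared error rather than a quantile.

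## 5 Discussion

No pattern of structural zeros and ones destroys the benefit of low-rank structure, provided the degrees in the pattern are polynomially large. On most pairs, those degrees determine the attainable error up to a small power of $N$. That error can be reached in far less time than exhaustive search requires.

The result has three limitations. First, the exceptional pairs are not identified and may dominate the total error, so we have not proved the fast rate in mean squared error. Second, the algorithm is not polynomial-time and is not proposed for use on present data. Third, we assume independent edges, which the experiments in [1] suggest is only an approximation for real connectomes.

## Appendix A. Methods

We work in the pattern model, with $b$ as in Theorem 4.1. Implied constants depend only on $\varepsilon$. Set
$$
K=\lceil64^{1/\varepsilon}\rceil,\qquad k=\lceil4\varepsilon^{-1}\log\log N\rceil,\qquad q=2k,\qquad s=2d+1.
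$$
For a matrix $B$, let $\|B\|_q=\{\operatorname{tr}(BB^\top)^k\}^{1/q}$. This Schatten norm is at least the operator norm and does not increase when rows or columns are deleted. Expanding the trace gives
$$
|B_{ij}|\le B'_{ij}\ \text{ for all }i,j\quad\Longrightarrow\quad\|B\|_q\le\|B'\|_q.\tag{2}
$$

### A.1 Splitting the Pattern

The *degeneracy* $\kappa$ of a multigraph is the largest minimum degree of a subgraph. Repeatedly deleting a vertex of least degree finds such a subgraph. It also orients the edges so that all out-degrees are at most $\kappa$.

**Lemma A.1.** *In a subgraph of $\Omega$ with degeneracy $\kappa\ge1$, one can find in polynomial time a subgraph $H$ and a number $\Lambda$, at least the maximum degree of $H$, with the following properties. If $H$ has $v$ vertices and $m$ edges, and $G$ is its adjacency matrix divided by $\Lambda$, then $m\ge1$ and*
$$
\Lambda\ge\kappa N^{-\varepsilon},\qquad \Lambda v\le2Km,\qquad\|G\|_q\le4 .
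$$

Apply the lemma to $\Omega$, remove the edges of $H$, and repeat until no edge remains. The resulting subgraphs are the *pieces*. The rest of this appendix concerns one piece.

### A.2 Pruning

Suppose that every row and column of a matrix $B$ is assigned to a vertex. Write $B_{-U}$ for the matrix left after deleting those assigned to vertices in $U$.

**Lemma A.2.** *Given $B$ and $a>0$, one can compute in polynomial time a set $U=\mathrm{prune}(B,a)$ with $\|B_{-U}\|_q\le4a$. Moreover, $|U|\le12|U_0|$ for every set $U_0$ with $\|B_{-U_0}\|_q\le a$.*

### A.3 Candidate Positions

Choose a maximum-volume basis among the rows of $L$. By Cramer's rule, $L_{ij}=p_i^\top r_j$ with $p_i\in[-1,1]^d$ and $r_j\in[-R,R]^d$. Define a symmetric bilinear form on $\mathbb R^{2d}$ by
$$
\langle(p,r),(p',r')\rangle=(p^\top r'+r^\top p')/2.
$$
Round the coordinates of $(p_i,r_i)$ toward zero to multiples of $h=\sigma/(2dR\sqrt{|\Omega|})$. This gives unknown points $x_i$ in the known grid $\mathcal X=h\mathbb Z^{2d}\cap[-R,R]^{2d}$, with $\log|\mathcal X|\le b^{O(1)}$. For $e=ij$,
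$$
Y_e=\langle x_i,x_j\rangle+W_e,\qquad |\mathbb EW_e|\le\zeta:=\mu+\sigma/\sqrt{|\Omega|}.\tag{3}
$$

The *frame* of a nonempty set $S\subseteq\mathcal X$ is an ordered list of points of $S$ forming a simplex of maximum volume in the affine hull of $S$. Ties are broken by a fixed rule, and a single point has volume one. A frame has at most $s$ points.

A subset $S'\subseteq S$ is *thin* if it is empty, has smaller affine dimension, or has the same dimension and at most half the frame volume.

**Lemma A.3.**

*(a) Every point of $S$ has barycentric coordinates in $[-1,1]$ with respect to the frame of $S$.*

*(b) If $S'\subseteq S$ is not thin, then $\max_S\|\varphi\|\le2s\max_{S'}\|\varphi\|$ for every affine map $\varphi$ into a normed space.*

*(c) Starting from $\mathcal X$, a nonempty set can be replaced by a thin subset at most $T_0=s\{1+2d\log_2(2R\sqrt{2d}/h)\}$ times.*

The tuning parameters are
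$$
\eta=\frac\delta{2K},\qquad T=\lceil T_0/\eta\rceil,\qquad\sqrt\theta=\frac{\eta}{240s^5T},\qquad\tau=\theta^2,
$$
so that $T$ and $1/\tau$ are at most $b^{O(1)}$. The target resolution is
$$
\nu=b^{C_1}\left(\zeta+N^{\varepsilon/8}\sigma/\sqrt\Lambda\right),\tag{4}
$$
where $C_1=C_1(\varepsilon)$ is fixed in Lemma B.1.

### A.4 Refinement

A *state* assigns a set $S_i\subseteq\mathcal X$ to each vertex of the piece. If $S_i$ is nonempty, write $z_{i1},z_{i2},\dots$ for its frame and $a_{i\alpha}(x)$ for the barycentric coordinates of $x$. For an edge $ij$ with both sets nonempty, put
$$
w_{ij}=\max_{\alpha,\beta}\langle z_{i\alpha},z_{j\beta}\rangle-\min_{\alpha,\beta}\langle z_{i\alpha},z_{j\beta}\rangle .
$$
Such an edge is *active* if $w_{ij}>\nu$ and *settled* otherwise. The residual matrix of the state is
$$
B_{(i\alpha\alpha'),(j\beta\beta')}=\frac1\Lambda\sum_{\text{active }e=ij}\frac{\langle z_{i\alpha}-z_{i1},z_{j\beta}\rangle\,\big(\langle z_{i\alpha'},z_{j\beta'}\rangle-Y_e\big)}{w_{ij}^2}.\tag{5}
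$$
The index $(i\alpha\alpha')$ is assigned to vertex $i$.

**Algorithm 2.** The children of a state. All frames and widths are those of the parent.

1. Put $U=\mathrm{prune}(B,5s^4)$ and $V=\{i\notin U:S_i\ne\emptyset\}$.
2. Take the span of the left singular vectors of $B_{-U}$ with singular values above $\tau$. Using a cubic grid, form a $\tau\sqrt v$-net of its ball of radius $20s^5\sqrt v$. Each net point $\hat u$ gives one child, by Steps 3 and 4.
3. *First cut.* For $i\in V$, form
$$
S_i'=\Big\{x\in S_i:\ \Big|\sum_{\alpha'}\hat u_{i\alpha\alpha'}\,a_{i\alpha'}(x)\Big|\le2s\theta\ \text{ for every }\alpha\Big\}.
$$
If $S_i'$ is thin, it replaces $S_i$. Otherwise call $i$ *flat*.
4. *Second cut.* For flat $j$, define
$$
\psi_j(y)=\frac1\Lambda\sum_{\substack{\text{active }e=ij\\ i\text{ flat}}}\ \sum_\alpha\frac{\langle z_{i\alpha}-z_{i1},y\rangle^2}{w_{ij}^2},\qquad S_j''=\{y\in S_j:\psi_j(y)\le\sqrt\theta\}.
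$$
If $S_j''$ is thin, it replaces $S_j$. Otherwise call $j$ *stuck*.

Sets that are not replaced stay unchanged. Starting from $S_i=\mathcal X$ for all $i$, grow the tree of states to depth $T$.

### A.5 Selection

A state $c$ in the tree is *eligible* if at least $(1-4\delta)m$ edges are settled. Its fitted value on a settled edge $e=ij$ is $L^c_e=\langle z_{i1},z_{j1}\rangle$. For eligible $c$ and $c'$, define
$$
D^{cc'}_{ij}=\frac1{\Lambda\nu}\sum_{\substack{e=ij\\\text{settled in both}}}\operatorname{sgn}(L^{c'}_e-L^c_e)\,(Y_e-L^c_e).
$$
Accept $c$ if $|\mathrm{prune}(D^{cc'},5s^2)|\le\eta v$ for every eligible $c'$. Choose the first accepted state, and output $L^c_e$ on its settled edges and $Y_e$ on the others. If no state is accepted, output $Y_e$ throughout the piece.

## Appendix B. Proofs for Theory Results

### B.1 Outline for Main Theorems

Call a vertex *good* in a state if $x_i\in S_i$, and *bad* otherwise. We follow a branch of the tree on which few vertices become bad.

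If the positions of its neighbors were known, a vertex could use the normal equations of a weighted regression to cut its candidate set. The coefficients of all these equations form one vector, which is nearly contained in the leading singular subspace of (5). Some net point therefore approximates them. This gives the first cut.

The first cut makes no progress when the regression is nearly singular. But singularity at $i$ says that the neighbors' positions nearly annihilate the differences $z_{i\alpha}-z_{i1}$, and this gives the second cut. If neither cut makes progress, most edges are already settled. Pruning ensures that the number of newly bad vertices does not depend on the number already bad, so errors add rather than multiply along the branch.

### B.2 Proof Details

**Proof of Lemma A.1.** For a multigraph $F$ with $v$ vertices and $m_F$ edges, put $\Phi(F)=m_F/v^{1+\varepsilon}$. Start with a subgraph of minimum degree $\kappa$, so that $\Phi\ge\kappa/(2N^\varepsilon)$. We either find $H$ or find a subgraph on which $\Phi$ is at least doubled, and then restart. Since $\Phi\le|\Omega|$, there are $O(\log(N|\Omega|))$ restarts.

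Given $F$, put $\Lambda=Km_F/v$. Then $\Lambda\ge K\Phi(F)\ge\kappa N^{-\varepsilon}$. The set $U$ of vertices of degree above $\Lambda$ has size less than $2v/K$.

Suppose first that at least half of the edges meet $U$. Then $2v/K>1$, so the vertices can be split into at most $K$ parts of size at most $\lceil v/K\rceil\le 2v/K$. The union of $U$ with some part has at most $4v/K$ vertices and at least $m_F/(2K)$ edges. Passing to it multiplies $\Phi$ by at least $K^\varepsilon/32\ge2$, and we restart.

Otherwise delete the edges meeting $U$, keep all $v$ vertices, and call the result $H$. Its degrees are at most $\Lambda$, and $\Lambda v\le2Km$. It remains to bound $\|G\|_q$.

In the rest of this proof, norms and inner products of functions use the uniform probability measure on the vertices. The matrix $G$ is a contraction in $L^1$ and $L^2$. For each vertex $o$, let $f_0=v\mathbf 1_{\{o\}}$ and $f_{t+1}=Gf_t$. These functions are nonnegative and have $L^1$ norm at most one.

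Fix $t<k$ with $a=\|f_t\|_2\ge1$. The set $Q=\{f_t>a\}\cup\{f_{t+1}>a\}$ has at most $2v/a$ vertices. Let $\kappa'$ be the degeneracy of $H[Q]$. If $\kappa'>0$ and $\kappa'/(2|Q|^\varepsilon)\ge2\Phi(F)$, restart from its subgraph of minimum degree $\kappa'$. Otherwise
$$
\kappa'\le4(2/a)^\varepsilon\Lambda/K\le\Lambda a^{-\varepsilon}/4.
$$
Orient $H[Q]$ with out-degrees at most $\kappa'$. The directed adjacency matrix has row sums at most $\kappa'$ and column sums at most $\Lambda$, hence operator norm at most $\sqrt{\kappa'\Lambda}$. The restriction of $G$ to $Q$ therefore has operator norm at most $a^{-\varepsilon/2}$.

In the inner product of $f_{t+1}$ with $Gf_t$, terms with an index outside $Q$ contribute at most $2a$. Hence
$$
\|f_{t+1}\|_2^2\le2a+a^{2-\varepsilon/2}\le3a^{2-\varepsilon/2}.
$$
If no choice of $o$ and $t$ causes a restart, the numbers $\ell_t=\log\max\{1,\|f_t\|_2\}$ satisfy $\ell_{t+1}\le(1-\varepsilon/4)\ell_t+1$. Since $\ell_0\le\log N$, we get $\ell_k\le1+4/\varepsilon$. Finally, $\operatorname{tr}G^{2k}$ is the average of $\|f_k\|_2^2$ over $o$. As $k\ge4/\varepsilon$,
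$$
\|G\|_q\le\exp\{(1+4/\varepsilon)/k\}\le e^{5/4}<4.\qquad\square
$$

**Proof of Lemma A.2.** Passing to $\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$ multiplies all the norms involved by $2^{1/q}$. After scaling $a$ likewise, we may assume that $B$ is symmetric.

Start with vertex weights $\omega_i=1$. Let $X$ be $B$ with each row and column multiplied by the square root of its weight. While $\|X\|_q>2a$, let $\ell_i\ge0$ be the share of $\operatorname{tr}X^q$ on the diagonal entries assigned to $i$. Subtract $t\ell_i$ from $\omega_i$, using the largest $t$ that keeps all weights nonnegative. Each step makes another weight zero, so the loop ends within $v$ steps. Return $U=\{i:\omega_i<1/2\}$. Then $\|B_{-U}\|_q\le2\|X\|_q\le4a$.

Let $\Pi$ project onto the coordinates assigned to $U_0$. In an eigenbasis of $X$, Young's inequality and $\sum_l\Pi_{jl}^2=\Pi_{jj}$ give
$$
|\operatorname{tr}(\Pi X\Pi X^{q-1})|\le\sum_{j,l}\Pi_{jl}^2|\lambda_l||\lambda_j|^{q-1}\le\operatorname{tr}(\Pi X^q).
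$$
Since $\|X_{-U_0}\|_q\le a$, Hölder's inequality yields
$$
a\|X\|_q^{q-1}\ge\operatorname{tr}\{(I-\Pi)X(I-\Pi)X^{q-1}\}\ge\|X\|_q^q\Big(1-3\sum_{i\in U_0}\ell_i\Big).
$$
Thus at least one sixth of the weight removed in each step comes from $U_0$. At most $6|U_0|$ is removed in total, so $|U|\le12|U_0|$. $\square$

**Proof of Lemma A.3.** Up to sign, a barycentric coordinate of $x$ is the volume obtained by substituting $x$ for one frame point, divided by the frame volume. This proves (a). In (b), the same formula shows that points of $S$ have coordinates in $[-2,2]$ with respect to the frame of $S'$, and the bound follows.

For (c), $\ell!$ times the volume of a nondegenerate $\ell$-simplex in $\mathcal X$ lies between $h^\ell$ and $(2R\sqrt{2d})^\ell$. The lower bound holds because its Gram determinant is a positive integer multiple of $h^{2\ell}$. This bounds the number of halvings in each of the $s$ possible dimensions. $\square$

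The states depend on the data, so we need a bound on the noise that is uniform over states. For coefficients $\gamma_{ij}\in[-1,1]$, define the $v\times v$ matrix
$$
\mathcal W(\gamma)_{ij}=\frac{\gamma_{ij}}{\Lambda\nu}\sum_{e=ij}W_e .
$$
We use two families of coefficients:
$$
\gamma^{\alpha\beta}_{ij}=\mathbf 1\{ij\text{ active}\}\frac{\nu\langle z_{i\alpha}-z_{i1},z_{j\beta}\rangle}{w_{ij}^2},\qquad
\gamma^{cc'}_{ij}=\mathbf 1\{ij\text{ settled in both}\}\operatorname{sgn}(L^{c'}_{ij}-L^c_{ij}).
$$
A coefficient is zero when its indicator vanishes or it refers to a missing frame point.

**Lemma B.1.** *If $C_1$ is large enough, then with probability at least $1-\delta/(N|\Omega|)$ we have $\|\mathcal W(\gamma)\|_q\le\tau$ for both families, simultaneously for all states.*

*Proof.* Give each vertex a tag consisting of two frames, possibly empty, and a frame index. There are at most $\exp(b^{O(1)})$ tags. In either family, $\gamma_{ij}$ is a fixed function of the tags of $i$ and $j$.

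Put $Z_e=W_e-\mathbb EW_e$. Fix nonempty vertex sets $I,J$ and tags on $I\cup J$. The sum
$$
\sum_{i\in I,\,j\in J}\gamma_{ij}\sum_{e=ij}Z_e
$$
is sub-Gaussian with variance proxy $4\sigma^2\Lambda\min\{|I|,|J|\}$. Its absolute value exceeds $t\sigma\sqrt{\Lambda|I||J|}$ with probability at most $2\exp\{-t^2(|I|+|J|)/16\}$. For given sizes, there are at most $\exp\{b^{O(1)}(|I|+|J|)\}$ choices of sets and tags. For some $t=b^{O(1)}$, all these bounds therefore hold with the stated probability.

A nonnegative vector with sorted entries $y_1\ge\dots\ge y_v\ge y_{v+1}=0$ is a sum of indicators of sets of size $l$, with coefficients $y_l-y_{l+1}$. Moreover,
$$
\sum_l(y_l-y_{l+1})\sqrt l\le\sum_l y_l/\sqrt l\le\sqrt{1+\log N}\,\|y\|.
$$
Splitting vectors into positive and negative parts shows that the matrix $(\gamma_{ij}\sum_{e=ij}Z_e)$ has operator norm at most $4(1+\log N)t\sigma\sqrt\Lambda$. Its Schatten norm is larger by a factor of at most $v^{1/q}\le N^{\varepsilon/8}$.

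By (2) and (3), the means $\mathbb EW_e$ contribute at most $4\zeta/\nu$ to $\|\mathcal W(\gamma)\|_q$. Both contributions are at most $\tau/2$ when $C_1$ in (4) is large enough. $\square$

From now on, assume this event. By Lemma A.3(a), for any edge with good endpoints $i,j$,
$$
|\langle z_{i\alpha},z_{j\beta}\rangle-\langle x_i,x_j\rangle|\le s^2w_{ij}.\tag{6}
$$

**Lemma B.2.** *Every state, with set of bad vertices $U_0$, has a child with the following properties.*

*(a) At most $20s^5\sqrt\theta\,v$ good vertices become bad.*

*(b) If $\chi$ candidate sets are replaced, then the parent has at most $\Lambda(12|U_0|+\chi+64s^3\sqrt\theta\,v)$ active edges.*

*Proof.* *Pruning.* Substitute (3) into $B_{-U_0}$. By (6), the part without $W$ has entries of absolute value at most $s^2G_{ij}$, in blocks of size at most $s^2\times s^2$. By (2), its Schatten norm is at most $4s^4$. The rest is a sum of at most $s^4$ matrices, one for each $(\alpha,\alpha',\beta,\beta')$. Each is a zero-padded submatrix of $-\mathcal W(\gamma^{\alpha\beta})$. Hence $\|B_{-U_0}\|_q\le5s^4$, and Lemma A.2 gives
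$$
|U|\le12|U_0|,\qquad\|B_{-U}\|_q\le20s^4 .
$$

*Choice of the child.* For $j\in V$, set $g_{j\beta\beta'}=a_{j\beta}(x_j)a_{j\beta'}(x_j)$ if $j$ is good, and zero otherwise. Then $\|g\|\le s\sqrt v$. Put $u=B_{-U}\,g$. Since barycentric coordinates sum to one, every $i\in V$, good or bad, satisfies
$$
u_{i\alpha\alpha'}=\frac1\Lambda\sideset{}{'}\sum_{e=ij}\frac{\langle z_{i\alpha}-z_{i1},x_j\rangle\big(\langle z_{i\alpha'},x_j\rangle-Y_e\big)}{w_{ij}^2}.\tag{7}
$$
The primed sum runs over active edges from $i$ to good vertices $j\in V$.

The vector $u$ has norm at most $20s^5\sqrt v$ and lies within $\tau s\sqrt v$ of the subspace in Step 2. Choose a net point with $\|\hat u-u\|\le2s\tau\sqrt v$. Call $i$ *accurate* if $|\hat u_{i\alpha\alpha'}-u_{i\alpha\alpha'}|\le\theta$ for all $\alpha,\alpha'$. As $\tau=\theta^2$, at most $4s^2\theta^2v$ vertices of $V$ are inaccurate.

*The first cut.* For good $i\in V$, (7) gives
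$$
\xi_{i\alpha}:=\sum_{\alpha'}u_{i\alpha\alpha'}a_{i\alpha'}(x_i)=-\sum_\beta\ \sum_{\text{good }j\in V}\mathcal W(\gamma^{\alpha\beta})_{ij}\,a_{j\beta}(x_j).
$$
For each $\alpha$, this vector has norm at most $s\tau\sqrt v$. Thus at most $s^3\theta^2v$ good vertices have $|\xi_{i\alpha}|>\theta$ for some $\alpha$. At any other good, accurate vertex, the expression defining $S_i'$ is at most $s\theta+\theta$ at $x_i$. Hence $x_i\in S_i'$.

*The second cut.* If $i$ is flat, Lemma A.3(b), evaluated at the frame points, gives $|\hat u_{i\alpha\alpha'}|\le4s^2\theta$. If $i$ is also accurate, then
$$
\frac1\Lambda\sideset{}{'}\sum_{e=ij}\frac{\langle z_{i\alpha}-z_{i1},x_j\rangle^2}{w_{ij}^2}=u_{i\alpha\alpha}-u_{i\alpha1}\le10s^2\theta.\tag{8}
$$
The data cancel in this difference, so (8) holds even if $i$ is bad. For an inaccurate vertex, the left side is still at most $s^2$, because $|\langle z_{i\alpha}-z_{i1},x_j\rangle|\le sw_{ij}$ for good $j$. Summing over flat $i$ and over $\alpha$ gives
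$$
\sum_{j\text{ good and flat}}\psi_j(x_j)\le10s^3\theta v+4s^5\theta^2v\le14s^5\theta v.
$$
By Markov's inequality, the second cut removes $x_j$ from at most $14s^5\sqrt\theta\,v$ sets. Adding the at most $(4s^2+s^3)\theta^2v$ losses from the first cut proves (a).

*Progress.* The function $\sqrt{\psi_j}$ is the norm of a linear map. If $j$ is stuck, Lemma A.3(b) gives $\psi_j\le4s^2\sqrt\theta$ throughout $S_j$. Therefore
$$
\sum_{j\text{ stuck}}\sum_\beta\psi_j(z_{j\beta})\le4s^3\sqrt\theta\,v.\tag{9}
$$
Consider an active edge between stuck vertices $i$ and $j$. For some $\alpha,\beta$, the left side of
$$
\langle z_{i\alpha},z_{j\beta}\rangle-\langle z_{i1},z_{j1}\rangle=\langle z_{i\alpha}-z_{i1},z_{j\beta}\rangle+\langle z_{j\beta}-z_{j1},z_{i1}\rangle
$$
has absolute value at least $w_{ij}/2$. One term on the right then has absolute value at least $w_{ij}/4$. Both endpoints are flat, so the edge contributes at least $1/(16\Lambda)$ to (9). There are consequently at most $64s^3\sqrt\theta\,\Lambda v$ such edges. Every other active edge meets $U$ or a vertex whose set was replaced. This proves (b). $\square$

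**Lemma B.3.** *On the event of Lemma B.1, the output satisfies $|\check P_e-P_e|\le b^{O(1)}\nu$ on all but at most $12\delta m$ edges of the piece.*

*Proof.* Follow the children given by Lemma B.2 for $T$ rounds. Every state on this branch has at most $20s^5\sqrt\theta\,Tv=\eta v/12$ bad vertices. By Lemma A.3(c), there are at most $T_0v$ replacements in total, so some round has $\chi\le\eta v$.

Let $c^*$ be the parent in that round, and recall that $\eta\Lambda v\le\delta m$. Lemma B.2(b) shows that $c^*$ has at most $3\delta m$ active edges. At most $\delta m$ edges meet its bad vertices, which include all vertices with empty sets. Hence $c^*$ is eligible.

Delete these bad vertices from any $D^{c^*c'}$. By (6), the result is the sum of a matrix dominated entry-wise by $s^2G$ and a submatrix of $\mathcal W(\gamma^{c^*c'})$. Its Schatten norm is at most $5s^2$. Pruning therefore removes at most $\eta v$ vertices, and $c^*$ is accepted.

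Now let $c$ be the selected state. Let $I$ consist of the vertices pruned from neither $D^{cc^*}$ nor $D^{c^*c}$. Let $E$ be the set of edges within $I$ that are settled in both states. Restricted to $I$, each matrix has operator norm at most $20s^2$. The observations cancel when the matrices are added, so
$$
\frac2{\Lambda\nu}\sum_{e\in E}|L^c_e-L_e^{c^*}|=\mathbf 1_I^\top(D^{cc^*}+D^{c^*c})\mathbf 1_I\le40s^2v .
$$
Thus $|L_e^c-L_e^{c^*}|\le40Ks^2\nu/\delta$ on all but $\delta m$ edges of $E$.

At most $10\delta m$ edges lie outside $E$, and at most $\delta m$ meet bad vertices of $c^*$. On the remaining edges, (3) and (6) give $|L_e^{c^*}-P_e|\le s^2\nu+\zeta$. The triangle inequality completes the proof. $\square$

**Proof of Theorem 4.1.** The pieces depend only on $\Omega$, and there are at most $|\Omega|$ of them. With probability at least $1-\delta/N$, Lemma B.3 applies to all of them.

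Let $\kappa_e$ be the degeneracy of the remaining multigraph just before the piece containing $e$ was removed. We claim that at most $\delta|\Omega|$ edges satisfy
$$
\kappa_e<(\delta/8)\min\{\Delta_i,\Delta_j\}.\tag{10}
$$
For $t\in\{1,2,4,\dots\}$, consider those with $t\le\min\{\Delta_i,\Delta_j\}<2t$. Just before the first of them was removed, all lay in a multigraph of degeneracy below $\delta t/4$. Their number is therefore at most $(\delta t/4)|\{i:\Delta_i\ge t\}|$. Summing over $t$ gives at most $(\delta/2)\sum_i\Delta_i=\delta|\Omega|$, as claimed.

For edges not satisfying (10), Lemma A.1 gives $\Lambda\ge(\delta/8)N^{-\varepsilon}\min\{\Delta_i,\Delta_j\}$. Also $\zeta^2\le2\mu^2+2\sigma^2/\Delta_i$. By (4) and Lemma B.3, all but $13\delta|\Omega|$ edges satisfy
$$
(\check P_e-P_e)^2\le b^{O(1)}\left[\mu^2+N^{5\varepsilon/4}\sigma^2(1/\Delta_i+1/\Delta_j)\right].
$$
Running the construction with $\delta/13$ and $4\varepsilon/5$ gives the stated bound.

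It remains to bound the time. At every state, on any branch, pruning ensures $\|B_{-U}\|_q\le20s^4$. The subspace in Algorithm 2 thus has dimension at most $(20s^4/\tau)^q\le b^{O(q)}$, and the net has at most $\exp(b^{O(q)})$ points. The depth is at most $b^{O(1)}$. Finding frames by exhaustive search, pruning and cutting take time at most $\exp(b^{O(1)})$ per state. The tree and all pairwise comparisons therefore take time $\exp(b^{O(q)})$, and $q=O(\log\log N)$. $\square$

**Proof of Theorem 4.2.** For (a), apply Theorem 4.1 with $Y=\bar A$, $\mu=0$ and $\sigma^2=1/M$, as permitted by Hoeffding's lemma. Use $\bar A$ off $\Omega$.

For (b), let $\Omega'\subseteq\Omega$ consist of the pairs on which the first $\lfloor M/2\rfloor$ graphs do not all agree. Off $\Omega'$, output their common value. This is exact on structural pairs, and $\mathbb E|\Omega\setminus\Omega'|$ is the sum in the statement.

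Conditionally on these graphs, if $\Omega'$ is nonempty, apply Theorem 4.1 on it to the mean of the other graphs. Again $\sigma^2=1/M$ is valid. At most $2\delta|\Omega|$ edges of $\Omega'$ meet a vertex $i$ whose degree in $\Omega'$ is below $\delta\Delta_i$. For the others, replacing degrees in $\Omega'$ by degrees in $\Omega$ costs a factor of at most $1/\delta\le b$. The expected number of failures within $\Omega'$ is thus at most $4\delta|\Omega|$. Replace $\delta$ by $\delta/4$. $\square$

**Proof of Proposition 4.3.** Take independent uniform signs $\xi_i$. Put $t_i=0.1/\sqrt{M\Delta_i}$, with $t_i=0$ if $\Delta_i=0$, and let
$$
L_{ij}=(0.7+\xi_it_i)(0.7+\xi_jt_j)\in[0.36,0.64].
$$
Set $P=L$ on $\Omega$. Fix $ij\in\Omega$ with $\Delta_i\le\Delta_j$, and condition on every sign except $\xi_i$.

Changing $\xi_i$ changes $P_{ij}$ by at least $1.2t_i$. It changes only $\Delta_i$ probabilities, each by at most $1.6t_i$. The Kullback–Leibler divergence between the two laws of the data is therefore at most
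$$
\frac{M\Delta_i(1.6t_i)^2}{0.36\cdot0.64}=\frac19 .
$$
By Pinsker's inequality, their total variation distance is below $1/4$. Any estimator thus has $|\tilde P_{ij}-P_{ij}|\ge0.6t_i$ with probability at least $3/8$, averaged over $\xi_i$. Since $(0.6t_i)^2\ge10^{-3}(1/\Delta_i+1/\Delta_j)/M$, summing over pairs and choosing the worst signs proves the claim. $\square$

**Proof of Proposition 4.4.** First consider $n+1$ independent examples, with labels $y_e$ and independent fair bits $\xi_e\in\{0,1\}$. Put $Y_e=2\xi_ey_e$. Conditionally on the pairs, this is a pattern model with $R=\sigma=1$ and $\mu=0$.

At most $\delta(n+1)$ edges meet vertices of degree below $\delta(n+1)/N$. By Theorem 4.1, the estimate at a uniformly chosen position in the list therefore has squared error above $b^CN^{1+\varepsilon}/n$ with probability at most $3\delta$. Conditionally on that position having bit zero, the probability is at most $6\delta$.

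The predictor simulates this conditional experiment. It inserts the query pair at a uniformly random position among the $n$ examples, assigns it $Y_e=0$, draws the other bits, and returns the estimate at that position. The query's label is not needed. Replacing $\delta$ by $\delta/6$ completes the proof. $\square$
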